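# A One-Size-Fits-All Lottery for Paper Assignment: Exact Loads, Exact Marginals and Product Bounds for Every Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences randomize paper assignment to hinder collusion and to protect reviewers' identities. Current algorithms optimize the probability of each single paper–reviewer pair and then draw from some lottery with these marginals. However, collusion rings involve many pairs at once, and a lottery with ideal marginals can be almost deterministic. In this work, we construct a lottery that keeps all load constraints and all marginals exactly, and under which every event on $k$ pairs is at most $\lambda^k$ times as likely as under independent coin flips, for all $k$ simultaneously. Here $\lambda=1+O(R^{1/4}+R)$, where $R$ is the largest effective resistance across an edge of a network defined by the marginals. The underlying rounding theorem holds for arbitrary linear constraints. It follows that, for every similarity matrix and probability cap $Q$, giving up a $Q$ fraction of the quality bounds the success probability of every $k$-pair ring by $(O(Q))^k$. We show that a loss of this order is necessary.

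## 1 Introduction

Large conferences assign a set $\mathcal P$ of $n_p$ papers to a set $\mathcal R$ of $n_r$ reviewers by algorithm. Each paper needs exactly $\ell_p$ reviewers, and each reviewer takes at most $\ell_r$ papers. A **randomized assignment** is a matrix $\mathbf x\in[0,1]^{n_p\times n_r}$ that satisfies these constraints. Given similarities $S_{p,r}\ge0$, its quality is $\sum_{p,r}x_{p,r}S_{p,r}$. A **lottery** for $\mathbf x$ is a random feasible 0/1 assignment $\mathbf X$ with $\mathbf E\mathbf X=\mathbf x$. One always exists [3].

Probability Limited Randomized Assignment (PLRA) [2] maximizes quality subject to $x_{p,r}\le Q$. Perturbed Maximization (PM), due to Xu, Jecmen, Song and Fang [1], aims to serve all reasons for randomizing at once. It spreads $\mathbf x$ out further and is evaluated on five randomness metrics. All five are functions of $\mathbf x$ alone, whereas several of the reasons concern the joint law of $\mathbf X$:

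- **Collusion rings.** A ring that trades favorable reviews needs several pairs to be assigned together. A cap $Q$ bounds the probability of this only by $Q$, however large the ring is.
- **Reviewer anonymity.** In a highly correlated lottery, one leaked identity exposes many others.
- **Meaning of the metrics.** The entropy metric of [1] is a proxy, and the entropy of the actual lottery can be far smaller.

Independent coin flips would avoid these problems, but they violate the loads. We ask how much independence the load constraints allow, and make the following contributions. **(1).** We define *domination*, a single property of a lottery that controls all joint events (Section 3). **(2).** We give a polynomial-time random walk that outputs a dominated rounding for any system of linear constraints, with a factor that depends only on effective resistance (Section 4). **(3).** We show that a little reviewer slack makes this factor an absolute constant for every similarity matrix (Section 5). **(4).** We determine, up to a logarithmic factor, the quality that must be given up to protect against all rings (Section 5).

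## 2 Related Work

Jecmen et al. [2] show that arbitrary caps on joint assignment probabilities are NP-hard to handle, and solve the case of disjoint reviewer groups. Boehmer et al. [5] exclude short review cycles deterministically. Cui et al. [4] penalize known 2-cycles and bias the sampler, with an empirical evaluation. Li et al. [6] bound collusion from the marginals alone. Our guarantee covers every set of pairs and needs no list of suspects.

In dependent rounding, Gandhi et al. [7] keep degrees and marginals and obtain negative correlation among the edges at one vertex. Stronger negative correlation is known when only one side is constrained [8]. Chekuri et al. [9] obtain concentration for matchings after scaling the marginals down. Bansal [10] obtains it with exact marginals when the constraints leave slack. These concentration bounds lose a factor in the exponent, so they do not give product bounds. Kahn and Kayll [13] prove approximate independence for hard-core matchings whose marginals are bounded away from the degree constraints.

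Closest in aim are Byrka et al. [11], who obtain near-independence of small sets under one linear constraint, and Harris et al. [12], who treat several knapsack constraints and a partition constraint. We are not aware of an earlier rounding with product bounds on all sets that keeps the marginals and both families of load constraints exactly. Product bounds are also the "spread" condition of [14]; see [15] for spread matchings in dense graphs.

Our method builds on known tools. Martingale walks in the kernel of the constraints appear in [16, 17, 10]. Our weights are regularized $\ell_1$ Lewis weights. The contraction defining them follows [18], and their first derivative and their use as a metric follow [19, 20]. The lower-bound instance resembles the chains of blocks in [21]. The main new step is a product potential in which the fluctuations of the weights cancel across coordinates (Lemma A.2).

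## 3 Dominated Lotteries and Problem Statement

Consider $d$ papers and $d$ reviewers with equal similarities and $\ell_p=\ell_r=1$. The matrix $x_{p,r}=1/d$ is optimal for every metric of [1]. One lottery for it applies a uniformly random cyclic shift. A ring whose pairs lie in one shift then succeeds with probability $1/d$, whatever its size, and one leaked pair reveals the whole assignment. The following definitions rule this out.

**Definition 3.1 (Domination).** A random vector $X\in[0,1]^m$ with mean $x$ is **$\lambda$-dominated** if, for all disjoint $F_1,F_0\subseteq[m]$,
$$\mathbf E\Big[\prod_{e\in F_1}X_e\prod_{e\in F_0}(1-X_e)\Big]\le\lambda^{|F_1|+|F_0|}\prod_{e\in F_1}x_e\prod_{e\in F_0}(1-x_e).$$

For a lottery, this says that every event determined by $k$ pairs is at most $\lambda^k$ times as likely as under independent rounding.

**Definition 3.2 (Spread).** A lottery is **$\gamma$-spread** if every set of $k$ pairs is entirely assigned with probability at most $\gamma^k$, for every $k$.

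Domination turns the metrics of [1] into guarantees on the lottery. For a nonempty set $T$ of papers, let $N=|T|\ell_p$. With sums over $p\in T$ and all $r$, let
$$\mathrm{AvgMaxp}_T=\tfrac1{|T|}\sum_p\max_rx_{p,r},\qquad\mathrm{L2Norm}_T^2=\sum_{p,r}x_{p,r}^2,\qquad\mathrm{Entropy}_T=-\sum_{p,r}x_{p,r}\ln x_{p,r}.$$

**Proposition 3.3.** *Every $\lambda$-dominated lottery has the following properties.*

*(a) At least $j$ pairs of a given set $F$ are assigned with probability at most $(\lambda\sum_{e\in F}x_e)^j/j!$.*

*(b) A guess of one reviewer for each paper in $T$ is entirely correct with probability at most $(\lambda\,\mathrm{AvgMaxp}_T)^{|T|}$.*

*(c) Two independent draws agree on $T$ with probability at most $(\lambda\,\mathrm{L2Norm}_T)^{2N}/N!$.*

*(d) The assignment of $T$ has Shannon entropy at least $\mathrm{Entropy}_T-N\ln\lambda$. No lottery for $\mathbf x$ exceeds $\mathrm{Entropy}_T+N$.*

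**Proof.** Use the bound $\prod_{e\in G}\lambda x_e$ on the probability that a set $G$ is assigned. Summing it over the $j$-subsets of $F$ gives (a), AM–GM gives (b), and summing its square over $N$-sets gives (c). Its expected negative logarithm gives the lower bound in (d). The upper bound follows from subadditivity and $-(1-x)\ln(1-x)\le x$. ∎

**Problem statement.** Given $\mathbf x$, for instance the output of PM, we want to sample a $\lambda$-dominated lottery for $\mathbf x$ with $\lambda$ small.

## 4 The Resistance Walk

Let $A$ be any real matrix with columns $a_1,\dots,a_m$, and let $x\in[0,1]^m$. Put $v_e=x_e(1-x_e)$. Call $e$ **alive** if $v_e>0$ and **frozen** otherwise.

**Definition 4.1 (Resistance).** The **resistance** of $(A,x)$ is
$$R=\max_{e\text{ alive}}\ a_e^\top\Big(\sum_fv_fa_fa_f^\top\Big)^{+}a_e .$$

If $A$ is the incidence matrix of a directed graph, $R$ is the largest effective resistance across an alive edge under conductances $v_e$.

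The walk slows down coordinates of high resistance. For a parameter $\kappa>0$, define $\rho_e\ge1$ on the alive coordinates by
$$\rho_e^2=1+\frac1\kappa\,a_e^\top L^{+}a_e,\qquad L=\sum_f\frac{v_f}{\rho_f}a_fa_f^\top.\tag{1}$$
Changing every $\rho_f$ by a factor within $e^{\pm\delta}$ changes the right side by a factor within $e^{\pm\delta}$. So iterating (1) is a $\frac12$-contraction for $\ln\rho$ in the maximum norm, and the solution is unique. Put
$$w_e=v_e\rho_e,\qquad g_{ef}=\frac{a_e^\top L^+a_f}{\rho_e\rho_f},\qquad\eta^{(e)}_f=\mathbb I[f=e]-w_eg_{fe},$$
with $w_e=0$ for frozen $e$. Fix $\epsilon=c/m^8$ for a small absolute constant $c$.

The **move** of an alive coordinate $e$ replaces each alive $x_f$ by $x_f\pm\theta_ev_f\eta^{(e)}_f$, with one fair sign for all $f$. Here $\theta_e$ is the largest number at most $\epsilon/w_e$ for which both signs keep $x_e$ in $[0,1]$. The move has **rate** $1/(w_e\theta_e^2)$. Each step performs one available operation, chosen with probability proportional to its rate, and then recomputes the weights.

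> **Algorithm 1: Resistance Walk**
>
> (1) *Phase 1 (optional, for $R\le1$).* Start with $h\in[R^{1/4}/2,R^{1/4}]$ such that $\ln(15/h)$ is a multiple of $\epsilon$. Maintain $\kappa=\frac1{40}\big(h(1+h)/240\big)^3$. The operations are the moves and a **tick** of rate $1/\epsilon$, which increases $\ln h$ by $\epsilon$. Stop when $h=15$.
>
> (2) *Phase 2.* Fix $\kappa=1/40$. The **literals** of $e$ are $x_e$ and $1-x_e$. A literal $y$ becomes permanently **settled** once $e$ is frozen or $y\rho_e\ge1/8$. Perform moves until all literals are settled.
>
> (3) While some nonzero vector in $\ker A$ is supported on the alive coordinates, take the maximal segment in $[0,1]^m$ through $x$ in that direction. Jump to one of its endpoints, with probabilities that preserve the mean.

**Theorem 1.** *For every $A$ and $x$, Algorithm 1 takes $m^{O(1)}$ steps in expectation and returns a vertex $X$ of $\{y\in[0,1]^m:Ay=Ax\}$ with $\mathbf EX=x$.*

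*(a) If Phase 1 is skipped, $X$ is $11(1+40R)$-dominated.*

*(b) If $R\le1$ and Phase 1 is run, $X$ is $(1+O(R^{1/4}))$-dominated.*

*Thus the factor $\lambda(R)=1+C(R^{1/4}+R)$ is always achievable, for an absolute constant $C$.*

The proof is deferred to Appendix A. For each set of literals we build a supermartingale that is a product with one factor per literal. The walk does not depend on the set, so one lottery serves all sets. In Phase 1, each factor has the form $x_e^2+(1+h)w_e$, and raising $\kappa$ pays for the resistance that builds up as coordinates freeze. In Phase 2, the factor is concave, and its curvature pays instead.

**Remark.** Linear growth in $R$ is necessary. Take a perfect matching constraint on an even cycle of length $m$, with values alternating between $\delta\le1/2$ and $1-\delta$. Then $R\le2/\delta$. One matching must have probability $\delta$, against $\delta^m$ under independence, so $\lambda\ge\delta^{-(1-1/m)}$.

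For small $R$, take $x_e=1/2$ and the single constraint $\sum_ex_e=m/2$. Then $R=4/m$ and $\lambda^m\ge2^m/\binom m{m/2}\ge\sqrt m$, so $\lambda\ge1+\Omega(R\ln(1/R))$. We do not know the right exponent in (b).

## 5 Theoretical Analysis of Paper Assignment

We now apply Theorem 1 to conferences. Let $s_r=\ell_r-\sum_px_{p,r}$ be the **slack** of reviewer $r$.

**Definition 5.1 (Assignment Network).** The network of $\mathbf x$ has vertices $\mathcal P\cup\mathcal R\cup\{\bot\}$. The edge $(p,r)$ has conductance $x_{p,r}(1-x_{p,r})$, and the edge $(r,\bot)$ has conductance $s_r/2$. Let $\mathrm{Res}(\mathbf x)$ be the largest effective resistance across an edge of positive conductance.

**Theorem 2.** *Let $\mathbf x$ be a randomized assignment.*

*(a) Algorithm 1 yields a $\lambda(\mathrm{Res}(\mathbf x))$-dominated lottery for $\mathbf x$.*

*(b) If all $x_{p,r}\le Q<1$ and all $s_r\ge s>0$, then*
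$$\mathrm{Res}(\mathbf x)=O\Big(\frac1{1-Q}\Big(\frac1{\ell_p}+\frac1{\ell_r}\Big)+\frac Q{s\,\ell_p}\Big).$$

The proof is in Appendix B.1. Suppose $Q\le0.9$, and PM is run with reviewer capacity $\ell_r-Q$. Its output then has an $O(1)$-dominated lottery, whatever the similarities, conflicts and conference size. By Proposition 3.3(d), this lottery has the largest possible entropy on every set of papers, up to $O(1)$ per review. The same holds without changing $\mathbf x$ if each reviewer may receive one extra paper. In both cases $\lambda\to1$ as $\ell_p$ and $\ell_r$ grow.

**Remark.** Part (a) needs no slack. Consider a $d$-regular bipartite graph whose edges have effective resistance $O(1/d)$ under unit conductances, such as a hypercube or a spectral expander. It has an $O(1/d)$-spread random perfect matching with exactly uniform marginals, however small $d$ is compared with the size of the graph.

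Our last theorem makes no assumption on the instance. As in [1], every pair is allowed, and conflicts have similarity zero. Let $\mathrm{OPT}(Q)$ be the value of PLRA with cap $Q$. No $Q$-spread lottery has higher expected quality.

**Theorem 3.** *(a) For every instance on which PLRA with cap $Q$ is feasible and every $\varepsilon\in(0,1]$, there is an $O(Q+Q^2/\varepsilon)$-spread lottery with expected quality at least $(1-\varepsilon)\mathrm{OPT}(Q)$.*

*(b) Let $Q=1/d$, and let $t\ge2$ divide $d$. On some instance with $\ell_p=\ell_r=1$, every $(tQ/2)$-spread lottery has expected quality at most $\big(1-\Omega(Q/(t\ln t))\big)\mathrm{OPT}(Q)$.*

The proof is in Appendix B.2. Taking $\varepsilon=Q/t$ in (a) gives spread $O(tQ)$ at relative loss $Q/t$, so the two parts match up to a factor $O(\ln t)$. In particular, the price of spread $O(Q)$ is a $\Theta(Q)$ fraction of the quality.

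## 6 Conclusion

We have shown that exact loads and exact marginals are compatible with product bounds on all joint events, with a factor governed by effective resistance. The sampler applies to the output of any method that computes marginals, including PLRA and PM.

The results are theoretical. Our constants are too large to give useful ring bounds at caps such as $Q=0.9$, and the running time is a polynomial of high degree. Practical constants and the optimal factor for small $R$ remain open.

## A Proof of Theorem 1

### A.1 Basic Properties

Delete the coordinates that are frozen at the start. If all remaining columns are zero, we can round independently. Otherwise, restrict to the span of the columns, of dimension $n\ge1$. Taking a trace gives $R\sum_ev_e\ge n$, so $R\ge4/m$. Hence $\Omega(1/m)\le\kappa\le1/40$ throughout the walk.

All vectors below are indexed by the currently alive coordinates. Put
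$$\sigma_e=1-2x_e,\qquad q_e=1-\rho_e^{-2},\qquad b_e=L^{-1/2}a_e/\rho_e,\qquad W=\mathrm{diag}(w).$$
By (1),
$$\sum_fw_fb_fb_f^\top=I,\qquad g_{ef}=\langle b_e,b_f\rangle,\qquad g_{ee}=\kappa q_e.\tag{2}$$
Thus $gWg=g$, $|g_{ef}|\le\kappa$ and $w_eg_{ee}\le1$. Also $w_e=v_e^2/w_e+w_eq_e\le v_e+1/\kappa=O(m)$.

At the start, $\rho_*=\max_e\rho_e$ satisfies $\rho_*^2\le1+\rho_*R/\kappa$ by (1). So initially
$$\rho_e\le1+R/\kappa.\tag{3}$$

**The moves.** By (1), $\sum_fv_f\eta^{(e)}_fa_f=0$, so moves preserve $Ax$. The largest step that keeps $x_e$ in $[0,1]$ for both signs is
$$\theta_e^{\max}=\frac1{\max\{x_e,1-x_e\}\,(1-w_eg_{ee})}\in[1,\infty].$$
If $w_e\ge\epsilon$, then $\theta_e\le1$. Otherwise $\theta_e\le\theta_e^{\max}\le3$. Put $\delta_e=\theta_ew_e\le\epsilon$.

The move of $e$ changes any other $x_f$ by at most $\delta_ev_f$. So it is feasible and can freeze only $e$. Call it **full** if $\theta_e=\theta_e^{\max}$. A full move freezes $e$ with probability at least $1/2$. It requires $w_eg_{ee}<1$, so $a_e$ lies in the span of the other alive columns, and $L$ stays invertible.

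Finally, $gWg=g$ gives
$$\sum_ew_e^{-1}\eta^{(e)}\eta^{(e)\top}=W^{-1}-g=:\Sigma.\tag{4}$$

**Notation.** Perturb each $x_f$ to $x_f+v_f\eta_f$. For a function $\Phi$ of the state, let $\Phi^{[1]}$ and $\Phi^{[2]}$ be the terms of degree one and two in its Taylor expansion in $\eta$. In expectations of such terms, $\eta$ is centered with covariance $\Sigma$. Put $\mathcal G\Phi=\mathbf E\,\Phi^{[2]}$.

Write $\langle y,y'\rangle_w=\sum_ew_ey_ey'_e$, and multiply vectors entrywise. Since $\Sigma\preceq W^{-1}$,
$$\mathbf E\langle y,\eta\rangle_w^2\le\|y\|_w^2.\tag{5}$$

### A.2 How the Weights Change

Perturb $x$ as above and replace $\kappa$ by $\kappa'$. Let $\rho_f$ change by the factor $1+z_f$, and $v_f/\rho_f$ by the factor $1+d_f$. With $D=\sum_fw_fd_fb_fb_f^\top$, equation (1) becomes
$$(1+d_f)(1+z_f)=1+\sigma_f\eta_f-v_f\eta_f^2,\qquad(1+z_e)^2=\rho_e^{-2}+\frac1{\kappa'}\,b_e^\top(I+D)^{-1}b_e.\tag{6}$$
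The solution is analytic near $\eta=0$, as the proof of Lemma A.3 shows. Define
$$H_{ef}=\frac{g_{ef}^2w_f}{2\kappa},\qquad B=(I-H)^{-1}H,\qquad\pi=B\mathbf 1.$$

**Lemma A.1.**

*(i) $B$ has nonnegative entries and is self-adjoint for $\langle\cdot,\cdot\rangle_w$, with spectrum in $[0,1]$. Moreover, $q/2\le\pi\le q$.*

*(ii) $z^{[1]}=-B(\sigma\eta)$ and $|\mathbf E\,\eta_ez_e^{[1]}|\le2\kappa q_e$.*

*(iii) $\mathbf E\,z_e^{[2]}\le(1+6\kappa)\pi_e$.*

*(iv) $\partial\ln\rho_e/\partial\ln\kappa=-\pi_e$.*

**Proof.** (i) The matrix $H$ is entrywise nonnegative and self-adjoint. It is positive semidefinite by the Schur product theorem. By (2), $H\mathbf 1=q/2\le1/2$, so its spectrum lies in $[0,1/2]$. Therefore $B=\sum_{j\ge1}H^j$ has the stated properties, $B\preceq2H$, and $\pi\le1$. The identity $\pi=H(\mathbf 1+\pi)$ gives $q/2\le\pi\le q$.

(ii) The first-order terms of (6) are $d^{[1]}+z^{[1]}=\sigma\eta$ and $z^{[1]}=-Hd^{[1]}$. So $z^{[1]}=-B(\sigma\eta)$ and $d^{[1]}=(I+B)(\sigma\eta)$. By (4),
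$$\mathbf E\,\eta_ez_e^{[1]}=-\sigma_eB_{ee}/w_e+\sum_fB_{ef}\sigma_fg_{fe}.$$
The first term has absolute value at most $2H_{ee}/w_e=\kappa q_e^2$. The second has absolute value at most $\kappa\pi_e\le\kappa q_e$.

(iii) The second-order terms of (6) give
$$\big((I-H)z^{[2]}\big)_e=-\tfrac12(z_e^{[1]})^2+\big(H(v\eta^2+d^{[1]}z^{[1]})\big)_e+\frac1{2\kappa}|D^{[1]}b_e|^2.$$
We have $\mathbf E\,v_f\eta_f^2\le v_f/w_f\le1$. By (ii), $\mathbf E\,d_f^{[1]}z_f^{[1]}\le\sigma_f\mathbf E\,\eta_fz_f^{[1]}\le2\kappa$.

By (5) and $\|I+B\|\le2$, we have $\mathbf E\langle y,d^{[1]}\rangle_w^2\le4\|y\|_w^2$. Apply this to each coordinate of $D^{[1]}b_e=\sum_fw_fd_f^{[1]}g_{ef}b_f$:
$$\mathbf E|D^{[1]}b_e|^2\le4\sum_fw_fg_{ef}^2g_{ff}\le4\kappa g_{ee}=8\kappa^2(H\mathbf 1)_e.$$
Hence $(I-H)\,\mathbf Ez^{[2]}\le(1+6\kappa)H\mathbf 1$. Multiplying by the nonnegative matrix $(I-H)^{-1}$ proves (iii).

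(iv) At $\eta=0$, the first-order terms of (6) give $z=Hz-(q/2)\ln(\kappa'/\kappa)$. Now use $(I-H)^{-1}q/2=\pi$. ∎

### A.3 Products

A bound for one coordinate does not automatically extend to a product. Correlated changes of the weights could contribute an error quadratic in the number of factors. The next lemma shows that the error is linear. The reason is that increasing a small coordinate lowers the weights $\rho$ of the others.

**Lemma A.2.** *Let $\Psi=\prod_{e\in F}\psi_e$, where $\psi_e=\psi(x_e,\rho_e)>0$. Write*
$$Y_e=\psi_e^{[1]}/\psi_e=\alpha_e\eta_e+\beta_ez_e^{[1]},$$
*so that $\alpha=v\,\partial_x\psi/\psi$ and $\beta=\rho\,\partial_\rho\psi/\psi$. Suppose that, for some $J\ge0$ and all $e\in F$,*
$$|\alpha_e|\le\beta_e\le1,\qquad\beta_e-2\sigma_e\alpha_e\le Jw_e.$$
*Then*
$$\frac{\mathcal G\Psi}\Psi\le\sum_{e\in F}\Big(\frac{\mathcal G\psi_e}{\psi_e}+\Big(\frac J2+5\kappa\Big)\beta_e\pi_e\Big).$$

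**Proof.** Expanding the product gives
$$\frac{\mathcal G\Psi}\Psi=\sum_{e\in F}\frac{\mathcal G\psi_e}{\psi_e}+\frac12\Big(\mathbf E\big(\sum_eY_e\big)^2-\sum_e\mathbf EY_e^2\Big).$$
Let $\hat\alpha=\alpha/w$ and $\hat\beta=\beta/w$ on $F$, and let both vanish elsewhere. Then $\sum_eY_e=\langle\hat\alpha-\sigma B\hat\beta,\eta\rangle_w$. By (5), $|\sigma|\le1$ and $B^2\preceq B$,
$$\mathbf E\big(\sum_eY_e\big)^2\le\|\hat\alpha\|_w^2+\langle\hat\beta-2\sigma\hat\alpha,B\hat\beta\rangle_w.$$
Since $B\hat\beta\ge0$ entrywise, the last term is at most $J\langle\mathbf 1,B\hat\beta\rangle_w=J\sum_e\beta_e\pi_e$.

On the other hand, (4) and Lemma A.1 give
$$\mathbf EY_e^2\ge\frac{\alpha_e^2}{w_e}-\kappa q_e\alpha_e^2-4\kappa q_e|\alpha_e|\beta_e\ge\frac{\alpha_e^2}{w_e}-10\kappa\beta_e\pi_e.$$
The terms $\alpha_e^2/w_e$ cancel against $\|\hat\alpha\|_w^2$, and the lemma follows. ∎

We use the following two factors, where $\Lambda=1+h$:
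$$\text{Phase 1: }\ \psi=x^2+\Lambda v\rho,\qquad\qquad\text{Phase 2: }\ \psi=11u(1-2u)\ \text{ with }u=x\rho<1/8.\tag{7}$$
In Phase 1, let $t=\ln h$. In Phase 2, read $\partial_t$ as zero.

**Lemma A.3.** *Let $\Psi$ be a product of factors of one of the forms (7) over distinct alive coordinates. Let $\Psi^{\rm new}$ be the value of the same formula after an operation. Then*
$$\sum_{\text{operations}}\mathrm{rate}\cdot(\mathbf E\Psi^{\rm new}-\Psi)\le(\mathcal G+\partial_t)\Psi+\frac\Psi{10m^2}.$$
*Moreover, a Phase 2 factor has $u\le1/4$ after the operation.*

**Proof.** Let $\xi=c'/m^2$ for a small absolute constant $c'$. Allow complex $\eta$ with $w_f|\eta_f|\le\xi$ for all $f$, and a complex change of $t$ of modulus at most $\xi$.

View (6) as a fixed-point equation for $z$. Its first part gives
$$d_f=-\frac{z_f}{1+z_f}+\frac{\sigma_f\eta_f-v_f\eta_f^2}{1+z_f}.$$
We have $w_f|\sigma_f\eta_f-v_f\eta_f^2|\le\xi+\xi^2$. Together with (2), this gives, for $\|z\|_\infty\le1/2$,
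$$\|D\|\le\frac{\|z\|_\infty}{1-\|z\|_\infty}+O(m\xi).$$
For small $z$, the second part of (6) therefore returns a vector of maximum norm at most $\frac12\|z\|_\infty+O(\|z\|_\infty^2+m\xi)$.

For a suitable constant $C'$, this holomorphic map sends the polydisc $\|z\|_\infty<C'm\xi$ into a compact subset of itself. By the Earle–Hamilton theorem [22], its iterates converge to a unique fixed point. As a bounded limit of holomorphic functions, the fixed point is holomorphic in $(\eta,t)$. For real feasible perturbations it is real, so it gives the new weights by uniqueness in (1). This includes the case where a coordinate freezes, since that coordinate then drops out of $L$.

Write $\psi_f=x_f\chi_f$, where $\chi=x+\Lambda\rho(1-x)$ or $\chi=11\rho(1-2x\rho)$. We have $z_f=O(m\xi)$, and $\rho_f$ times the change in $x_f$ has modulus at most $\xi$. So each $\chi_f$ changes by a factor $1+O(m\xi)$, and $|u|\le1/4$ in Phase 2. Hence, for small $c'$,
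$$\frac{\Psi^{\rm new}}\Psi=\Xi(\eta,t)\prod_{f\in F}\big(1+(1-x_f)\eta_f\big),\qquad\Xi\text{ holomorphic},\quad|\Xi|\le2.\tag{8}$$

For the move of $e$, substitute $\eta=\zeta\theta_e\eta^{(e)}$. Then $w_f|\eta_f|=O(m\delta_e|\zeta|)$ for all $f$, and $|\eta_f|\le\delta_e|\zeta|$ for $f\ne e$. Thus (8) has the form $(1+c_e\zeta)\Xi_e(\zeta)$ with $|c_e|\le\theta_e$. The function $\Xi_e$ is bounded by a constant on a disc of radius $\Omega(1/(m^3\delta_e))$.

By Cauchy's estimates, the average over $\zeta=\pm1$ equals 1 plus the term of degree two, up to an error
$$O\big(\theta_e(m^3\delta_e)^3+(m^3\delta_e)^4\big).$$
The rate is $1/(\theta_e\delta_e)=w_e/\delta_e^2$. So the rate-weighted errors sum to $O(m^{14}\epsilon^2)$. By (4), the rate-weighted terms of degree two sum to $\mathcal G\Psi/\Psi$.

Likewise, the tick contributes $\partial_t\Psi/\Psi+O(m^4\epsilon)$. With $\epsilon=c/m^8$, the total error is at most $1/(10m^2)$. ∎

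### A.4 The Two Phases

Replacing $(x_e,a_e)$ by $(1-x_e,-a_e)$ does not change the walk. So we may assume $F_0=\emptyset$, and write $F=F_1$. Indices are omitted when only one coordinate is involved.

**Phase 2.** Give each literal $x_e$, $e\in F$, a factor as follows:

- $11u(1-2u)$ while it is unsettled;
- $0$ once it is settled by reaching zero;
- $1$ once it is settled in any other way.

Let $\Psi_2$ be the product of these factors. Since $11u(1-2u)>1$ on $[1/8,1/4]$, settling never makes a factor larger than the formula in (7).

For an unsettled literal, $\beta=(1-4u)/(1-2u)\in[0,1]$ and $\alpha=(1-x)\beta$. Since $x<1/8$, we have $\beta-2\sigma\alpha\le0$. So Lemma A.2 applies with $J=0$.

Using Lemma A.1, $w=u(1-x)$ and $\kappa=1/40$, we get
$$\mathcal Gu=u\,\mathbf E\big[z^{[2]}+(1-x)\eta z^{[1]}\big]\le(1+8\kappa)u=1.2u,$$
$$\mathbf E(u^{[1]})^2=u^2\,\mathbf E\big((1-x)\eta+z^{[1]}\big)^2\ge u(1-x)-5\kappa u^2\ge\tfrac{55}{64}u.$$
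Therefore
$$\mathcal G\psi=11\big((1-4u)\,\mathcal Gu-2\,\mathbf E(u^{[1]})^2\big)\le-\tfrac{11}2u\le-\psi/2.$$
Each unsettled literal thus contributes at most $-\frac12+\frac18$ in Lemma A.2. By Lemma A.3, as long as some literal of $F$ is unsettled,
$$\sum_{\text{moves}}\mathrm{rate}\cdot(\mathbf E\Psi_2^{\rm new}-\Psi_2)\le-\Psi_2/4.\tag{9}$$

So $\Psi_2$ is a nonnegative supermartingale. At the end of the phase, it equals 1 unless some coordinate in $F$ is frozen at zero. Therefore it is at least $\prod_{e\in F}X_e$, and
$$\mathbf E\Big[\prod_{e\in F}X_e\ \Big|\ \text{state at the start of Phase 2}\Big]\le\Psi_2.\tag{10}$$
Initially, each factor is at most $11x_e\rho_e$. Together with (3), this proves the bound in (a).

**Phase 1.** Let $\Psi_1=\prod_{e\in F}(x_e^2+\Lambda w_e)$. Frozen coordinates contribute constants. For an alive coordinate, $\beta=\Lambda w/\psi\le1$ and
$$\psi\alpha=2xv+\sigma\Lambda w=v+\sigma(\Lambda\rho-1)v.$$
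The second expression shows that $|\alpha|\le\beta$. The first, with $1-2\sigma^2=8v-1$, gives
$$\frac{\psi(\beta-2\sigma\alpha)}w=\Lambda(8v-1)-\frac{4\sigma x}\rho\le h(8v-1)+(8v-1)+4x(2x-1)_+\le4hv+3x.$$
In the last step we used $8v-1\le4v$. We also used that the last two terms sum to $8v-1\le3x$ when $x\le1/2$, and to $4x-1\le3x$ when $x\ge1/2$. Since $\psi\ge x+hv$ and $v\le x$, Lemma A.2 applies with $J=3+h/\Lambda$.

Put $K=\partial_t\ln\kappa=3+3h/\Lambda$. Expanding $\psi$ and using Lemma A.1(iv),
$$(\mathcal G+\partial_t)\psi=hw-(\Lambda\rho-1)v^2\Sigma_{ee}+\Lambda w\big(\sigma\,\mathbf E\eta z^{[1]}+\mathbf Ez^{[2]}-K\pi\big).$$
Here $v^2\Sigma_{ee}=w\rho^{-2}-v^2\kappa q$. So the first two terms sum to at most $hwq+\Lambda w\kappa q/4$. By Lemma A.1, including $q\le2\pi$,
$$\frac{(\mathcal G+\partial_t)\psi}\psi\le\beta\pi\Big(\frac{2h}\Lambda+1+10.5\kappa-K\Big).$$
Lemma A.2 now gives
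$$\frac{(\mathcal G+\partial_t)\Psi_1}{\Psi_1}\le\sum_e\beta_e\pi_e\Big(-\frac12+15.5\kappa-\frac h{2\Lambda}\Big)\le0.$$

Multiplying $\Psi_1$ by $e^{-t/m^2}$ makes the tick contribute an additional term of at most $-\Psi_1/(2m^2)$. This absorbs the error in Lemma A.3, so $e^{-t/m^2}\Psi_1$ is a supermartingale. During the phase, $t$ increases by $O(\ln2m)$. Hence the expected final value of $\Psi_1$ is at most $1+O(1/m)=1+O(R)$ times its initial value.

At the end of the phase, $\Lambda=16$ and $\kappa=1/40$. Each factor of $\Psi_1$ is then at least the corresponding factor of $\Psi_2$:

- If $u<1/8$, then $16w\ge14u\ge11u(1-2u)$.
- If $u\ge1/8$, then $x^2+16u(1-x)\ge x^2+2(1-x)\ge1$.
- For a frozen coordinate, both factors equal $x$.

At the start of the phase, $h=\Theta(R^{1/4})$ and $\kappa=\Theta(R^{3/4})$. By (3),
$$\psi\le x\Lambda\rho\le x(1+h)(1+R/\kappa)=x\big(1+O(R^{1/4})\big).$$
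Combining this with (10) proves the bound in (b).

### A.5 Termination and Running Time

Give each step a duration equal to the reciprocal of the total rate. The expected number of operations of any kind equals the expected sum, over all steps, of their rate times the duration.

There are at most $2m$ full moves in expectation. The other moves have total rate at most $\sum_ew_e/\epsilon^2=m^{O(1)}$. It therefore suffices to bound the expected total duration.

Phase 1 has $O(\epsilon^{-1}\ln2m)$ ticks, so its expected duration is $O(\ln2m)$. In Phase 2, consider one unsettled literal.

- While $u<\epsilon/3$, we have $w_e<\epsilon/3$, so the move of $e$ is full and has rate at least 1. Such steps have expected total duration at most $2m$.
- While $u\ge\epsilon/3$, inequality (9) for this literal alone shows that its bounded, nonnegative factor decreases in expectation at rate $\Omega(\epsilon)$. Such steps have expected total duration $O(1/\epsilon)$.

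Summing over the $2m$ literals gives a polynomial bound. Step (3) freezes a coordinate in every iteration and ends at a vertex. The point $x$ is a bounded martingale throughout, so $\mathbf EX=x$. This completes the proof of Theorem 1. ∎

**Remark (solving (1)).** It is enough to know $\rho$ within a factor $1\pm\epsilon^2$. Moves built from the approximate weights still preserve $Ax$ and the mean exactly. They change the entry $\Sigma_{ef}$ by $O(\epsilon^2(1+\mathbb I[e=f]/w_e))$.

By (8) and Cauchy's estimates, the Hessian of $\Psi^{\rm new}/\Psi$ in $\eta$ has diagonal entries $O(m^5w_e)$ and other entries $O(m^6)$. So Lemma A.3 gains an error of $O(m^8\epsilon^2)$, which is absorbed. The Phase 2 inequalities have room for the corresponding shift of the threshold $1/8$.

After the first step, $O(\ln2m)$ iterations of (1) from the previous weights reach this accuracy. The first step needs $O(\ln2m+\ln\ln(3+R))$ iterations. The algorithm thus runs in expected polynomial time in the real-arithmetic model.

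## B Missing Proofs in Section 5

We use Thomson's principle: effective resistance is the least energy $\sum\mathrm{flow}^2/\mathrm{conductance}$ of a unit flow. Energy is convex, and the sum of a bounded number of flows of energy $O(E)$ has energy $O(E)$.

### B.1 Proof of Theorem 2

(a) Give each reviewer $2\ell_r$ dummy coordinates of value $s_r/(2\ell_r)$. Require that each paper's coordinates sum to $\ell_p$ and that each reviewer's coordinates, including the dummies, sum to $\ell_r$.

After negating the reviewer rows, the constraint matrix is a directed incidence matrix of the assignment network, with parallel edges to $\bot$ and the row of $\bot$ removed. It is totally unimodular, so every vertex is a feasible 0/1 assignment. The dummies of $r$ have total conductance $s_r(1-s_r/(2\ell_r))\ge s_r/2$. Hence $R\le\mathrm{Res}(\mathbf x)$, and Theorem 1 applies.

(b) From a paper $p$, send $x_{p,r}/\ell_p$ to each reviewer $r$ and on to $\bot$. The energy is at most
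$$\sum_r\frac{x_{p,r}^2}{\ell_p^2}\Big(\frac1{(1-Q)x_{p,r}}+\frac2s\Big)\le\frac1{(1-Q)\ell_p}+\frac{2Q}{s\ell_p}.$$

A reviewer with $s_r\ge\ell_r/2$ reaches $\bot$ directly, with energy at most $4/\ell_r$. Any other reviewer has load at least $\ell_r/2$. From such a reviewer, send flow to the papers in proportion to $x_{p,r}$, with energy at most $2/((1-Q)\ell_r)$. Continue with the corresponding convex combination of the paper flows.

Every vertex thus reaches $\bot$ within the claimed energy bound, which proves (b). ∎

### B.2 Proof of Theorem 3

(a) The claim is trivial for $Q>1/4$, since every lottery is 1-spread. So let $Q\le1/4$, and let $\mathbf x$ be optimal for PLRA. Put
$$M=n_p\ell_p,\qquad U=n_r\ell_r-M,\qquad c_r=\ell_r-(1-\varepsilon)\sum_px_{p,r}\in[\varepsilon\ell_r,\ell_r].$$
Then $U$ is a nonnegative integer and $\sum_rc_r=U+\varepsilon M$. Define
$$\nu_r=\frac{c_r}{U+\varepsilon M},\qquad x'_{p,r}=(1-\varepsilon)x_{p,r}+\varepsilon\ell_p\nu_r.$$

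The rows of $\mathbf x'$ sum to $\ell_p$, and reviewer $r$ has slack $U\nu_r\ge0$. Since $U+\varepsilon M\ge\varepsilon n_r\ell_r$, we have $\varepsilon\ell_p\nu_r\le\ell_p/n_r\le Q$. So $\mathbf x'$ is feasible, its entries are at most $2Q\le1/2$, and its quality is at least $(1-\varepsilon)\mathrm{OPT}(Q)$. By Theorem 2(a), it remains to show $\mathrm{Res}(\mathbf x')=O(1+Q/\varepsilon)$.

If $U\ge\varepsilon M$, every slack is at least $c_r/2\ge\varepsilon/2$, and Theorem 2(b) gives the bound.

Suppose $U<\varepsilon M$. Then $\varepsilon\ell_p\nu_r\ge c_r/(2n_p)$. So every reviewer has load at least $\ell_r/2$, and every edge $(p,r)$ has conductance at least $\max\{x'_{p,r}/2,\ \varepsilon/(4n_p)\}$. We route a unit flow from each vertex to the uniform distribution on the papers.

- From a paper $p$, send $\mu_r=x'_{p,r}/\ell_p$ to each reviewer $r$, with energy at most 2. Then send $\mu_r/n_p$ from $r$ to each paper, with energy at most $4\sum_r\mu_r^2/\varepsilon\le8Q/\varepsilon$.
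- From a reviewer $r$, send flow to the papers in proportion to $x'_{p,r}$, with energy at most 4. Continue with the paper flows.
- If $U>0$, send $\nu_r$ from $\bot$ to each reviewer $r$, with energy $2/U\le2$. Continue with the reviewer flows. If $U=0$, then $\bot$ is isolated.

Each of these flows has energy $O(1+Q/\varepsilon)$. The difference of two of them is a unit flow between their sources, which proves (a).

(b) Let $k=\lceil\log_2(4t)\rceil$ and $n=d/t$. Arrange $k$ blocks in a cycle, each with $d$ papers and $d$ reviewers. Pairs within a block have similarity 1. For $j\le n$, paper $j$ of block $i$ and reviewer $j$ of block $i+1$ have similarity $1+1/k$; these $n$ pairs form *bundle* $i$. All other similarities are zero.

Put probability $1/d$ on every bundle pair and on every within-block pair except the pairs $(j,j)$ with $j\le n$. This is feasible with cap $Q$, so $\mathrm{OPT}(Q)\ge kd+1/t$.

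Now let a deterministic assignment use $f_i$ pairs of bundle $i$ and $z$ pairs of similarity zero. A run of consecutive blocks has equally many papers and reviewers, so the numbers of assigned pairs entering and leaving it are equal. Hence $z\ge|f_i-f_{i'}|$ for all $i,i'$. The quality of the assignment is therefore
$$kd-z+\frac1k\sum_if_i\le kd+\min_if_i.$$

In a $\gamma$-spread lottery with $\gamma=tQ/2=1/(2n)$, a union bound gives
$$\Pr\big[\min_if_i\ge j\big]\le\binom nj^k\gamma^{jk}\le2^{-jk}.$$
Summing over $j\ge1$, the expected quality is at most $kd+2^{1-k}\le kd+1/(2t)$. The relative loss is at least
$$\frac{1/(2t)}{kd+1/t}\ge\frac Q{4kt}=\Omega\Big(\frac Q{t\ln t}\Big).\qquad∎$$
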